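# THE REVERSE SHORTEST PATH PROBLEM ON RANDOM TREES UNDER THE HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The reverse shortest path problem under the Hamming distance asks for a cheapest set of arcs to shorten so that every destination lies within a prescribed distance of the origin. We determine the size of the optimum on a random tree. The tree is a critical aperiodic Galton–Watson tree with offspring variance $\sigma^2>0$ and finite third moment, conditioned to have $n$ nodes. The prescribed distances are independent and uniform on $\{1,\dots,n\}$, and the lengths and penalties are independent with fixed laws on $(0,1]$. Put $\kappa=3^{1/3}\Gamma(2/3)/\Gamma(1/3)$. For unit lengths and penalties, the optimum satisfies a Gaussian local limit theorem with centre $\kappa(2n/\sigma^2)^{2/3}$ and variance parameter $(4\kappa^3-1)n/\sigma^2$. For general lengths and penalties, the optimum divided by $(2n/\sigma^2)^{2/3}$ converges in probability to a positive constant. If the new lengths may be negative and the penalties have a density equal to $\zeta+O(x)$ near zero, with $\zeta>0$, then the expected optimum is asymptotic to an explicit multiple of $n^{-1/3}$. In this case the expected number of modified arcs tends to the universal constant $\kappa^{-3}-1=1.581\ldots$

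**Keywords:** Inverse problems, Shortest path problem, Hamming distance, Random trees, Minimum cut, Airy function.

**MSC:** 90C27, 90C35, 60C05, 60J80.

## 1. INTRODUCTION

Consider a tree whose arcs are directed away from an origin $s$. For a node $v\ne s$, let $e_v$ be the arc entering $v$, with length $c_v$ and penalty $w_v$, and let $P_v$ be the path from $s$ to $v$. Each node $u$ has a prescribed distance $d_u$. The reverse shortest path problem under the weighted sum-type Hamming distance is

$$
\begin{aligned}
\min\quad&\sum_{v\ne s}w_v\,\mathbf 1\{\hat c_v\ne c_v\}\\
\text{s.t.}\quad&\sum_{e_v\in P_u}\hat c_v\le d_u\qquad\forall u,\\
&0\le\hat c_v\le c_v\qquad\forall v\ne s.
\end{aligned}\tag{1}
$$

Inverse shortest path problems go back to Burton and Toint [5]. Zhang, Zhang and Qi [18] proved that the problem (1) is NP-hard even on a chain. Algorithms for unit penalties appear in [16, 17]. Tayyebi and Aman [15] solved the case of uniform lengths by minimum cost flows. They also gave a greedy algorithm for uniform lengths and penalties, and reduced the problem without the restrictions $\hat c_v\ge0$ to a minimum cut problem.

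The last two algorithms were tested in [15] on random trees, with prescribed distances uniform between $1$ and $n$. As $n$ went from $10$ to $1000$, the average number of modified arcs rose from $1.88$ to $73.6$ for the first, but only from $1.87$ to $2.30$ for the second. This suggests a question that does not seem to have been studied: *how many arcs of a large random tree have to be modified, and at what cost?*

We use the following model throughout. Let $\xi$ be a nonnegative integer random variable with mean $1$, variance $\sigma^2>0$ and finite third moment, whose support has greatest common divisor $1$. Let $T$ be the Galton–Watson tree with offspring law $\xi$, and let $T_n$ be $T$ conditioned to have $n$ nodes. This includes uniform rooted labelled trees ($\sigma^2=1$) and uniform plane trees ($\sigma^2=2$). The $d_u$ are uniform on $\{1,\dots,n\}$. The lengths and the penalties have two fixed laws on $(0,1]$, and $\mu=\mathbb Ec_v$. All data are independent of one another and of the tree. We denote the optimal value of (1) on $T_n$ by $\mathrm{OPT}_n$, and put

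$$
\kappa=\frac{3^{1/3}\,\Gamma(2/3)}{\Gamma(1/3)}=0.72901\ldots,\qquad \delta=\Big(\frac{\sigma^2}{2n}\Big)^{1/3}.
$$

We obtain three results.

- For unit lengths and penalties, $(\mathrm{OPT}_n-\kappa\delta^{-2})/\sqrt n$ is asymptotically normal with mean zero and variance $(4\kappa^3-1)/\sigma^2$, and the local limit theorem holds (Theorem 3.4).
- In general, $\delta^2\,\mathrm{OPT}_n$ converges in probability to a positive constant that does not depend on $\xi$ (Theorem 4.3). We have no closed form for this constant in general.
- Suppose that the nonnegativity restrictions are dropped and that the penalties have a density equal to $\zeta+O(x)$ near zero, where $\zeta>0$. Then the expected optimum is asymptotic to $\mu^{1/3}\delta/(\zeta\kappa^2)$, and the expected number of modified arcs tends to $\kappa^{-3}-1$ (Theorem 5.4).

Thus, for such penalties, the nonnegativity restrictions raise the cost from order $n^{-1/3}$ to order $n^{2/3}$.

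The closest earlier work concerns random trees. For unit data and a constant prescribed distance, the greedy solution of [15] is the tree left after a fixed number of rounds of leaf removal. Its size has linear mean and is asymptotically normal, by Hackl, Heuberger, Kropf and Prodinger [7] and Hackl, Heuberger and Wagner [8]. Janson [10] treats additive functionals with a fixed toll function. We use his way of counting fringe subtrees, but our toll depends on $n$ and is carried by subtrees with about $n^{2/3}$ nodes. The logarithmic derivative of the Airy function is familiar from Louchard's formula for the Brownian excursion area, which describes the total path length of $T_n$ (see [9]). The leading term of $q_0$ in Lemma 3.2 is a form of that formula. Antal and Krapivsky [4] studied maximum flows from the root to the leaves of trees with random capacities. Devroye [6] studied a different cutting problem on $T_n$ through the structure of the tree near its root, as we do in Section 5. To our knowledge, the three results above are new.

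Section 2 collects the tools. Sections 3 and 4 treat uniform and general data, respectively. Section 5 deals with the problem without nonnegativity restrictions, and Section 6 concludes.

## 2. RANDOM TREES AND THE AIRY FUNCTION

The depth of $v$ is $h(v)$, and $T(v)$ is the subtree rooted at $v$. Trees other than $T_n$ carry the same random data; in particular, their prescribed distances remain uniform on $\{1,\dots,n\}$. We always take $n$ large. The letter $C$ denotes positive constants independent of $n$, and $\tilde O$ hides powers of $\log n$. We put

$$H=4\lceil n^{1/3}\log^2n\rceil .$$

Let $\varphi(x)=\mathbb Ex^\xi$. On $[0,1]$ we have

$$
\varphi(1-x)=1-x+\tfrac{\sigma^2}2x^2+O(x^3),\quad
\varphi'(1-x)=1-\sigma^2x+O(x^2),\quad
\varphi''(1-x)=\sigma^2+O(x).\tag{2}
$$

We need three known facts.

**(F1)** Let $S_m$ be a sum of $m$ independent copies of $\xi$. By the cycle lemma [14], $k$ independent copies of $T$ have $m$ nodes in total with probability $\frac km\mathbb P(S_m=m-k)$. By [13, Chapter VII], uniformly in $k$,

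$$
\mathbb P(S_m=m-k)=\frac{e^{-k^2/(2\sigma^2m)}+O(m^{-1/2})}{\sigma\sqrt{2\pi m}}.
$$

In particular, $\pi_m:=\mathbb P(|T|=m)\sim(2\pi\sigma^2)^{-1/2}m^{-3/2}$.

**(F2)** The height and the width of $T_k$ each exceed $x$ with probability at most $Ce^{-x^2/(Ck)}$ [2, Theorems 1.1 and 1.2].

**(F3)** Fix $j\ge1$ and take the subtree of $T_k$ spanned by the root and $j$ uniformly chosen nodes. Give each arc length $\sigma/\sqrt k$, and suppress all nodes except the root, the chosen nodes and the branch points. As $k\to\infty$, the result converges in distribution to a tree with $2j-1$ edges of positive random lengths, whose law does not depend on $\xi$ [3].

The function $t(z)=\mathbb Ez^{|T|}$ satisfies $t=z\varphi(t)$. Expanding $\varphi$ at $1$ gives

$$
1-t(z)\sim\sqrt{2(1-z)}/\sigma\qquad(z\to1,\ |z|\le1).\tag{3}
$$

The Airy function satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. On $[0,\infty)$, the function $Q=-\mathrm{Ai}'/\mathrm{Ai}$ is positive, with $Q(0)=\kappa$ and $Q(x)\sim\sqrt x$ at infinity [1, Section 10.4]. The differential equation gives

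$$
Q'=Q^2-x,\qquad\int_0^\infty\mathrm{Ai}(x)^2\,dx=\mathrm{Ai}'(0)^2,\tag{4}
$$

the latter because $(x\mathrm{Ai}^2-\mathrm{Ai}'^2)'=\mathrm{Ai}^2$. Hence $1/Q$ is bounded, and each derivative of $Q$ and $1/Q$ grows at most polynomially.

The following lemma allows us to replace a recursion by a differential equation.

**Lemma 2.1.** *Let $p_j,\theta_j,a_j,\tilde a_j\in[0,1]$. Suppose that*

$$a_j=1-(1-p_j)\varphi(1-\theta_ja_{j+1})\qquad(j_0\le j\le H),$$

*where $j_0\in\{0,1\}$, and that $(\tilde a_j)$ satisfies the same equations with a uniform error $\tilde O(\delta^3)$. If $\theta_j\tilde a_{j+1}\ge\delta/C$ for $H/2\le j\le H$, then $a_j-\tilde a_j=\tilde O(\delta^2)$ uniformly for $j_0\le j\le H/2$.*

*Proof.* By convexity, the slope of $\varphi$ between $1-\theta_j\tilde a_{j+1}$ and $1-\theta_ja_{j+1}$ is at most its slope between $1-\theta_j\tilde a_{j+1}$ and $1$. The latter is always at most $1$. By (2), it is at most $1-\delta/C$ when $j\ge H/2$. Iterating downwards from $H$, we obtain

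$$|a_j-\tilde a_j|\le(1-\delta/C)^{H/2}+(H+1)\,\tilde O(\delta^3)=\tilde O(\delta^2).\qquad\square$$

## 3. RANDOM TREES WITH UNIFORM PENALTIES AND UNIFORM LENGTHS

In this section $c_v=w_v=1$. Define the *margin* of a node by

$$m(v)=\min_{u\in T(v)}\big(d_u-h(u)+h(v)\big),$$

and call $v$ *tight* if $m(v)\le0$. The parent of a tight node is tight. Let $Z$ denote the number of tight nodes of a tree.

**Lemma 3.1.** *The optimal value of (1) is $\max\{Z-1,0\}$.*

*Proof.* By [15, Lemmas 2.1 and 3.1], some optimal solution sets the modified lengths to zero and modifies all of $P_v$ whenever it modifies $e_v$. A solution of this form is feasible exactly when it modifies the first $h(u)-d_u$ arcs of $P_u$ for every $u$ with $h(u)>d_u$. These are the arcs entering the tight nodes other than $s$. $\square$

On the unconditioned tree $T$, put

$$g_j(z)=\mathbb E\big[z^{|T|};\,m(s)>j\big],\qquad q_j=1-g_j(1),\qquad r_j=g_j'(1)\qquad(j\ge0).$$

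We omit the index when $j=0$. Note that $q_j\ge q$. The margin of $s$ exceeds $j$ exactly when $d_s>j$ and all children have margin above $j+1$. With $F_j=\min\{j/n,1\}$, this gives

$$g_j(z)=z(1-F_j)\,\varphi(g_{j+1}(z)).\tag{5}$$

**Lemma 3.2.**

*(a) Uniformly for $0\le j\le H/2$, we have $q_j=2\sigma^{-2}\delta\,Q(\delta j)+\tilde O(\delta^2)$.*

*(b) For each fixed $i\ge1$, we have $g_j^{(i)}(1)=O(\delta^{1-2i})$ uniformly in $j$.*

*(c) We have $r\sim\kappa^2/\delta$.*

*Proof.* (a) For $j\le H$, put $x=\delta j$ and $\tilde q_j=2\sigma^{-2}\delta Q(x)$. Since $F_j=2\sigma^{-2}\delta^2x$, (2) gives

$$1-(1-F_j)\varphi(1-\tilde q_{j+1})=\tilde q_j+2\sigma^{-2}\delta^2\big(x+Q'(x)-Q(x)^2\big)+\tilde O(\delta^3).$$

The bracket vanishes by (4), and Lemma 2.1 applies with $\theta_j=1$.

(b) Put $\lambda=\varphi'(1-q/2)$ and $z_0=1+(1-\lambda)q/2$. By (a), $z_0-1$ has order $\delta^2$. Let $g_{j,h}$ be defined as $g_j$, but counting only trees of height less than $h$. We claim that

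$$g_{j,h}(z_0)-g_{j,h}(1)\le q/2\qquad\text{for all }j.$$

This is clear for $h=0$. If it holds for $h$, then $g_{j+1,h}(z_0)\le1-q/2$. Since $g_{j,h+1}=z(1-F_j)\varphi(g_{j+1,h})$, the difference for $h+1$ is at most $(z_0-1)+\lambda q/2=q/2$. This proves the claim. Letting $h\to\infty$ and using the nonnegativity of the coefficients, we get $g_j^{(i)}(1)(z_0-1)^i/i!\le q/2$.

(c) Differentiating (5) gives

$$r_j=1-q_j+(1-F_j)\varphi'(1-q_{j+1})\,r_{j+1}.$$

By (a), uniformly for bounded $x$,

$$\prod_{j<x/\delta}(1-F_j)\varphi'(1-q_{j+1})\longrightarrow\exp\Big(-2\int_0^xQ\Big)=\frac{\mathrm{Ai}(x)^2}{\mathrm{Ai}(0)^2}.$$

Iterate the recursion $\lceil x/\delta\rceil$ times and bound the remainder by (b). Then

$$\delta r=\mathrm{Ai}(0)^{-2}\int_0^x\mathrm{Ai}^2+O(\mathrm{Ai}(x)^2)+o(1).$$

Now let $n\to\infty$ and then $x\to\infty$, and use (4). $\square$

We next decompose $T$ along its tight nodes. Let $\eta$ be the number of tight children of the root. Let $M$ be one plus the total size of the subtrees of its other children. If the root is not tight, then $\eta=0$ and $M=|T|$. Therefore, conditionally on a tight root, $(M,\eta)$ has the generating function

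$$\psi(z,x)=\mathbb E[z^Mx^\eta]=\frac{z\varphi(g(z)+qx)-g(z)}q.\tag{6}$$

From now on $(M,\eta)$ has this conditional law. A node with a tight child is automatically tight. Hence, given $(M,\eta)$, the subtrees of the tight children are independent copies of $T$ conditioned on a tight root. The tight nodes thus form a Galton–Watson tree carrying independent copies $(M_i,\eta_i)$ of $(M,\eta)$. The cycle lemma gives, for $k\ge1$,

$$\mathbb P(|T|=n,\ Z=k)=\frac qk\,\mathbb P\Big(\sum_{i=1}^kM_i=n,\ \sum_{i=1}^k\eta_i=k-1\Big).\tag{7}$$

Differentiating (6), we find

$$\mathbb E\eta=1,\quad\operatorname{Var}\eta=\sigma^2q,\quad\mathbb EM=\frac1q,\quad\mathbb E[M\eta]=1+\sigma^2r,\quad\mathbb E[M(M-1)]=\frac{2r+\sigma^2r^2}q.$$

The third factorial moment of $\eta$ is $\varphi'''(1)q^2$, and that of $M$ is

$$\big(3\sigma^2r^2+3g''(1)+\varphi'''(1)r^3+3\sigma^2r\,g''(1)\big)/q=O(q^{-5}).$$

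Also $|\eta-1|^3\le(\eta-1)^2+\eta(\eta-1)(\eta-2)$. Lemma 3.2 gives $\sigma^2qr\to\beta:=2\kappa^3$. Consequently, the centred vector $\mathbf U=(q^2M-q,\ \eta-1)$ satisfies

$$\frac{\operatorname{Cov}\mathbf U}q\longrightarrow\Sigma=\begin{pmatrix}\beta^2/\sigma^2&\beta-1\\ \beta-1&\sigma^2\end{pmatrix},\qquad\mathbb E|\mathbf U|^3=O(q).\tag{8}$$

Here $\det\Sigma=4\kappa^3-1=0.549\ldots>0$. Let $\chi(a,b)$ be the characteristic function of $\mathbf U$.

**Lemma 3.3.** *For $|b|\le\pi$,*

$$1-|\chi(a,b)|^2\ge\begin{cases}q(a^2+b^2)/C,&|a|\le1,\\ q\sqrt{|a|}/C,&1\le|a|\le\pi/q^2.\end{cases}$$

*Proof.* For a characteristic function $f$, put $D_f=(1-|f|^2)^{1/2}$. If $Y,Y'$ are independent with characteristic function $f$, then $2D_f(y)^2=\mathbb E|1-e^{i\langle y,Y-Y'\rangle}|^2$. Thus $D_f$ is even and subadditive.

By (3), and because $\pi_m>0$ for all large $m$, we have $1-|t(e^{i\theta})|\ge\sqrt{|\theta|}/C$ on $[-\pi,\pi]$. Consider the characteristic function $f(\theta)=g(e^{i\theta})/(1-q)$. Since $|g-t|\le q$ on the unit circle, $1-|f(\theta)|\ge1-|t(e^{i\theta})|-2q$. So there is a constant $K\ge1$ such that

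$$1-|f(\theta)|\ge\sqrt{|\theta|}/C\qquad(Kq^2\le|\theta|\le\pi).$$

For $0<|\theta|<Kq^2$, we use $D_f(\theta)\ge D_f(l\theta)/l$ with $l=\lceil Kq^2/|\theta|\rceil$. Together these bounds give

$$1-|f(aq^2)|\ge q\min\{a^2,\sqrt{|a|}\}/C\qquad(|a|\le\pi/q^2).$$

The coefficient of $x$ in (6) is $z\varphi'(g(z))$. Bound all other coefficients by their values at $z=1$. As $\varphi'$ is convex and strictly increasing, we get

$$1-|\chi(a,b)|\ge\varphi'(1-q)-\varphi'\big(|g(e^{iaq^2})|\big)\ge q\min\{a^2,\sqrt{|a|}\}/C.$$

It remains to obtain the term $b^2$ when $|a|\le1$. By (8) and the last bound, $D_\chi(a,0)^2\le Cqa^2\le CD_\chi(a,b)^2$. Subadditivity then gives $D_\chi(0,b)\le CD_\chi(a,b)$. Finally,

$$D_\chi(0,b)^2\ge2\,\mathbb P(\eta=1)\,\mathbb P(\eta=2)(1-\cos b)\ge qb^2/C,$$

because $\mathbb P(\eta=1)=\varphi'(1-q)$ and $\mathbb P(\eta=2)=q\varphi''(1-q)/2$. $\square$

**Theorem 3.4.** *Let $c_v=w_v=1$ and $\tau^2=(4\kappa^3-1)/\sigma^2$. Uniformly for integers $k=\kappa\delta^{-2}+y\sqrt n$ with $y$ bounded,*

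$$\mathbb P(\mathrm{OPT}_n=k)\sim\frac{e^{-y^2/(2\tau^2)}}{\tau\sqrt{2\pi n}}.$$

*In particular, $\big(\mathrm{OPT}_n-\kappa(2n/\sigma^2)^{2/3}\big)/\sqrt n$ converges in distribution to $N(0,\tau^2)$.*

*Proof.* Lemma 3.2 gives $nq=\kappa\delta^{-2}+\tilde O(n^{1/3})$. By Lemma 3.1, it therefore suffices to prove the estimate for $Z$, with $k=nq+y\sqrt n$. Put $L=kq\sim nq^2$, so that $L\to\infty$.

The event on the right of (7) says that $k$ independent copies of $\mathbf U$ have sum

$$\mathbf x=(-qy\sqrt n,\,-1)=\sqrt L\,\big((-y,0)+o(1)\big).$$

By Fourier inversion, its probability is

$$\frac{q^2}{4\pi^2}\int_{|a|\le\pi/q^2}\int_{|b|\le\pi}\chi(a,b)^k\,e^{-i\langle(a,b),\mathbf x\rangle}\,db\,da.$$

By Lemma 3.3, the region $|a|>1$ contributes at most $C\int_1^\infty e^{-L\sqrt a/C}da=o(1/L)$ to the double integral. In the remaining region, substitute $(a,b)=\mathbf u/\sqrt L$. By (8), $\chi(\mathbf u/\sqrt L)^k\to\exp(-\mathbf u^{\mathsf T}\Sigma\mathbf u/2)$. By Lemma 3.3, this convergence is dominated by $e^{-|\mathbf u|^2/C}$. Since $(\Sigma^{-1})_{11}=\tau^{-2}$ and $\det\Sigma=\sigma^2\tau^2$, we obtain

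$$\mathbb P(|T|=n,\ Z=k)\sim\frac qk\cdot\frac{q^2}L\cdot\frac{e^{-y^2/(2\tau^2)}}{2\pi\sigma\tau}\sim\frac{e^{-y^2/(2\tau^2)}}{2\pi\sigma\tau n^2}.$$

Division by $\pi_n$ proves the first assertion. Summation over $k$ proves the second. $\square$

## 4. RANDOM TREES WITH GENERAL PENALTIES AND LENGTHS

We now allow arbitrary laws on $(0,1]$ for the lengths and penalties. Tight nodes are defined exactly as in Section 3. We give the root an entering arc as well, with its own length and penalty.

Let $\Phi(v)$ be the optimum of (1) on $T(v)$ together with $e_v$, the tail of $e_v$ being the origin. Define the toll

$$f(v)=\Phi(v)-\sum_{u\text{ child of }v}\Phi(u).$$

A feasible solution for $v$ restricts to feasible solutions for its children, because $\hat c_v\ge0$. Conversely, solutions for the children extend to $v$ by setting $\hat c_v=0$. If $v$ is not tight, no modification is needed, since all lengths are at most $1$. Hence

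$$0\le f(v)\le w_v\mathbf 1\{v\text{ is tight}\},\qquad\Phi(s)=\sum_vf(v),\tag{9}$$

and $\mathrm{OPT}_n=\Phi(s)-f(s)$ on $T_n$.

Let $\Phi_k$ and $Z_k$ be the values of $\Phi(s)$ and $Z$ on $T_k$, and let $G$ be one plus its height. Then $\Phi_k\le Z_k\le G\cdot|\{u:d_u\le G\}|$. Given the tree, the last factor is binomial with mean at most $kG/n$. By (F2),

$$\mathbb EZ_k\le Ck^2/n,\qquad\mathbb EZ_k^2\le C\big(k^{5/2}/n+k^4/n^2\big).\tag{10}$$

**Lemma 4.1.** *If $k\delta^2/\sigma^2\to x\in(0,\infty)$, then $\delta\,\mathbb E\Phi_k$ converges to a number $a(x)>0$ that does not depend on $\xi$.*

*Proof.* First consider a single path of $m$ arcs whose length must be reduced to at most $my$, where $y\ge0$. This is a knapsack problem. Its linear relaxation has an optimal solution with at most one fractional variable, so the two optimal values differ by at most $1$. By duality, the relaxed value divided by $m$ is

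$$\sup_{\lambda\ge0}\Big(\frac1m\sum_{i=1}^m\min\{w_i,\lambda c_i\}-\lambda y\Big).$$

The averages are monotone in $\lambda\in[0,\infty]$ and converge almost surely to the continuous function $\mathbb E\min\{w,\lambda c\}$. They therefore converge uniformly. Thus the optimal penalty divided by $m$ converges almost surely, uniformly in $y\ge0$, to

$$\omega(y)=\sup_{\lambda\ge0}\big(\mathbb E\min\{w,\lambda c\}-\lambda y\big).$$

This function is convex, nonincreasing and lower semicontinuous, hence continuous on $[0,\infty)$. It vanishes for $y\ge\mu$, and $\omega(0)=\mathbb Ew>0$.

Now fix $D>0$. Let $\Phi_k^D\le\Phi_k$ be the optimum when only the constraints with $\delta d_u\le D$ are kept. Their number converges to a Poisson variable of mean $2xD$. Given this number, the corresponding nodes are uniformly chosen, and their values $\delta d_u$ converge to independent uniform variables $D_u$ on $(0,D)$.

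By (F3), the tree spanned by these nodes, with graph distances multiplied by $\delta$, converges to a finite tree with edge lengths $\ell_b>0$. Each edge represents a path, and these paths carry independent data. Optimizing over the length allowed to each path, we see that $\delta\Phi_k^D$ converges in distribution to

$$\min\Big\{\sum_b\ell_b\,\omega(y_b/\ell_b):\ y_b\ge0,\ \sum_{b\in P_u}y_b\le D_u\ \ \forall u\Big\}.$$

Here we use that this minimum is continuous in the positive parameters $\ell_b,D_u$, which follows by rescaling $(y_b)$ and from the uniform continuity of $\omega$. The limit law does not depend on $\xi$. The limit is positive when there is a single constraint with $D_u$ sufficiently small, an event of positive probability.

By (10), $\delta\Phi_k$ is bounded in $L^2$. So $\delta\,\mathbb E\Phi_k^D$ converges to a positive limit. Moreover, $\Phi_k^D=\Phi_k$ unless $\delta G>D$. By (F2) and the Cauchy–Schwarz inequality, $\limsup_n\delta\,\mathbb E(\Phi_k-\Phi_k^D)\to0$ as $D\to\infty$. $\square$

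**Lemma 4.2.** *On the unconditioned tree $T$, the quantity $n\delta^2\,\mathbb Ef(s)$ converges to a constant $\gamma\in(0,\kappa\,\mathbb Ew]$ that does not depend on $\xi$.*

*Proof.* Decomposing $T$ at its root gives, for $0<z<1$,

$$\mathbb E\big[f(s)z^{|T|}\big]=\big(1-z\varphi'(t(z))\big)\sum_k\pi_kz^k\,\mathbb E\Phi_k.$$

Take $z=\exp(-\lambda\delta^2/\sigma^2)$ with $\lambda>0$ fixed. By (2) and (3), the first factor is asymptotic to $\delta\sqrt{2\lambda}$. By (10), the terms of the sum are at most $C\sqrt k\,z^k/n$. Lemma 4.1 and dominated convergence now yield

$$n\delta^2\,\mathbb E\big[f(s)z^{|T|}\big]\longrightarrow\gamma(\lambda):=\frac12\sqrt{\frac\lambda\pi}\int_0^\infty x^{-3/2}e^{-\lambda x}a(x)\,dx>0.$$

On the other hand,

$$0\le n\delta^2\,\mathbb E\big[f(s)(1-z^{|T|})\big]\le n\delta^2(1-t(z))\longrightarrow\sqrt{\lambda/2}.$$

All limit points of $n\delta^2\mathbb Ef(s)$ thus lie in $[\gamma(\lambda),\gamma(\lambda)+\sqrt{\lambda/2}]$, for every $\lambda>0$. Hence the limit exists, is positive, and equals $\lim_{\lambda\downarrow0}\gamma(\lambda)$. The upper bound follows from (9) and $n\delta^2q\to\kappa$. $\square$

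**Theorem 4.3.** *For any fixed laws of the lengths and penalties on $(0,1]$,*

$$\frac{\mathrm{OPT}_n}{(2n/\sigma^2)^{2/3}}\longrightarrow\gamma\quad\text{in probability},$$

*where $\gamma\in(0,\kappa\,\mathbb Ew]$ depends only on these two laws.*

*Proof.* Put $f_k=\mathbb E[f(s);|T|=k]$. Replace one subtree, or two disjoint subtrees, by marked leaves and apply the cycle lemma, as in [10]. On $T_n$ this gives

$$\mathbb E\sum_{|T(v)|=k}f(v)=\frac{\mathbb P(S_{n-k}=n-k)}{\pi_n}\,f_k,\tag{11}$$

$$\mathbb E\sum_{\substack{|T(u)|=k,\ |T(v)|=l\\T(u)\cap T(v)=\emptyset}}f(u)f(v)=\frac{(n-k-l+1)\,\mathbb P(S_{n-k-l}=n-k-l+1)}{\pi_n}\,f_kf_l.\tag{12}$$

These identities hold for every nonnegative function of a subtree and its data.

Fix $K>0$. Put $m=\lfloor K\delta^{-2}\rfloor$ and $Y=\sum_{|T(v)|\le m}f(v)$. By (F1), uniformly for $k,l\le m$, the right sides of (11) and (12) are $(1+o(1))nf_k$ and $(1+o(1))n^2f_kf_l$. By (9), (10) and (11), pairs of nested subtrees contribute at most

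$$Cn\sum_{k\le m}\pi_k\,\mathbb EZ_k\le Cm^{3/2}=O(\delta^{-3})$$

to $\mathbb EY^2$. Since $n\sum_kf_k=O(\delta^{-2})$, it follows that $\operatorname{Var}Y=o(\delta^{-4})$. Hence $\delta^2\big(Y-n\sum_{k\le m}f_k\big)\to0$ in probability.

By (11) with the constant function $1$, the expected number of nodes with $|T(v)|>m$ is at most

$$Cn^{3/2}\sum_{m<k\le n}k^{-3/2}(n-k+1)^{-1/2}\le\frac{Cn}{\sqrt m}\le\frac{C}{\delta^2\sqrt K},$$

where $C$ does not depend on $K$. This bounds $\mathbb E(\Phi(s)-Y)$. The same bound holds for $n\sum_{k>m}f_k$, because $f_k\le\pi_k$. Let $n\to\infty$ and then $K\to\infty$, and apply Lemma 4.2. $\square$

## 5. RANDOM TREES WITHOUT NONNEGATIVITY RESTRICTIONS

In this section the restrictions $\hat c_v\ge0$ are removed from (1). We assume that the penalties have a density equal to $\zeta+O(x)$ as $x\downarrow0$, where $\zeta>0$. Uniform penalties on $(0,1)$ have $\zeta=1$.

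Call $u$ *violated* if the original length of $P_u$ exceeds $d_u$. A *cut* is a set of arcs that meets $P_u$ for every violated $u$. The modified arcs of a feasible solution form a cut, and the optimum equals the least penalty of a cut [15, Lemma 4.2]. The minimum cut is almost surely unique, so every optimal solution modifies the same arcs. On $T_n$, denote its penalty by $X_n$ and its size by $N_n$.

The minimum cut is computed by the recursion

$$Y(v)=\begin{cases}\infty,&v\text{ violated},\\ \sum_{u\text{ child of }v}X(u),&\text{otherwise},\end{cases}\qquad X(v)=\min\{w_v,Y(v)\}.$$

Call $e_v$ *saturated* if $w_v<Y(v)$. The minimum cut consists of the saturated arcs that have no saturated arc above them, and its penalty is $Y(s)$. Let $N(v)$ be the number of arcs in the cut attaining $X(v)$. Thus $N(v)=1$ if $e_v$ is saturated, and otherwise $N(v)$ is the sum of $N(u)$ over the children of $v$.

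We first work on the size-biased tree [11, 12]; see also [2, Section 3]. It consists of an infinite path from the root, called the *spine*, with independent copies of $T$ attached to it. The numbers of copies attached to the spine nodes are independent with generating function $\varphi'$. Let $\hat T$ be this tree truncated at depth $H$, and let $L_h$ be its number of nodes at depth $h$.

The law of $\hat T$ is the law of the truncation of $T$, weighted by the number of nodes at depth $H$. Given $\hat T$, the end of the spine is uniform among these nodes. Differentiating the iterates of $\varphi$ gives, for $1\le h\le H$,

$$\mathbb EL_h=1+\sigma^2h,\qquad\mathbb EL_h^2=O(h^2),\qquad\text{and hence}\quad\mathbb E|\hat T|^2=O(H^4).\tag{13}$$

In the *auxiliary instance* on $\hat T$, the penalties are exponential with mean $1$, and each node of depth $j$ is declared violated independently with probability $p_j=\mu j/n$. Put $\varepsilon=\mu^{1/3}\delta$.

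**Lemma 5.1.** *The penalty $X$ and the size $N$ of the minimum cut in the auxiliary instance satisfy $\mathbb EX\sim\varepsilon/\kappa^2$ and $\mathbb EN\to\kappa^{-3}-1$.*

*Proof.* The recursions close if the Laplace transform of $Y(v)$ is evaluated at the depth of $v$. For a node $v$ of depth $j\in[1,H]$ off the spine, put

$$B_j=1-\mathbb Ee^{-jY(v)},\qquad\nu_j=\mathbb E\big[e^{-(j-1)X(v)}N(v)\big].$$

Let $\hat B_j,\hat\nu_j$ be the same quantities for the spine node of depth $j$. All four are set to zero for $j=H+1$.

For an exponential variable $w$ and $y\in[0,\infty]$,

$$\mathbb E\big[e^{-(j-1)w};w<y\big]=\frac{1-e^{-jy}}j,\qquad\mathbb E\big[e^{-(j-1)y};w>y\big]=e^{-jy}.\tag{14}$$

Hence, for a node $u$ of depth $j+1$, the value of $1-\mathbb Ee^{-jX(u)}$ is $\alpha_j=\frac j{j+1}B_{j+1}$ off the spine and $\hat\alpha_j=\frac j{j+1}\hat B_{j+1}$ on it. Put $\rho_j=(1-p_j)\varphi'(1-\alpha_j)$. By (14) and the independence of the subtrees,

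$$
\begin{aligned}
B_j&=1-(1-p_j)\varphi(1-\alpha_j),\\
\hat B_j&=1-\rho_j(1-\hat\alpha_j),\\
\nu_j&=B_j/j+\rho_j\nu_{j+1},\\
\hat\nu_j&=\hat B_j/j+\rho_j\hat\nu_{j+1}+(1-p_j)\varphi''(1-\alpha_j)(1-\hat\alpha_j)\nu_{j+1}.
\end{aligned}\tag{15}
$$

The root has on average $\sigma^2$ children off the spine, and $\mathbb E\min\{w,y\}=1-e^{-y}$. Therefore

$$\mathbb EX=\hat B_1+\sigma^2B_1,\qquad\mathbb EN=\hat\nu_1+\sigma^2\nu_1.\tag{16}$$

With $R_j=\rho_1\cdots\rho_{j-1}$, the last three recursions in (15) have the solutions

$$R_j\frac{\hat B_j}j=\sum_{i=j}^HR_i\frac{1-\rho_i}i,\qquad R_j\nu_j=\sum_{i=j}^HR_i\frac{B_i}i,\tag{17}$$

$$\hat\nu_1=\sum_{j=1}^HR_j\Big(\frac{\hat B_j}j+(1-p_j)\varphi''(1-\alpha_j)(1-\hat\alpha_j)\nu_{j+1}\Big).\tag{18}$$

We now estimate $B_j$. By (4), the function $U=1/Q$ satisfies $U'=xU^2-1$. Put $x=\varepsilon j$ and $\tilde B_j=2\sigma^{-2}\varepsilon xU(x)$. Then $p_j=2\sigma^{-2}\varepsilon^2x$ and $\frac j{j+1}\tilde B_{j+1}=2\sigma^{-2}\varepsilon xU(x+\varepsilon)$. By (2),

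$$1-(1-p_j)\varphi\big(1-\tfrac j{j+1}\tilde B_{j+1}\big)=\tilde B_j+2\sigma^{-2}\varepsilon^2\big(x+xU'-x^2U^2\big)+\tilde O(\varepsilon^3).$$

The bracket vanishes, so Lemma 2.1 gives

$$B_j=2\sigma^{-2}\varepsilon\,x/Q(x)+\tilde O(\varepsilon^2)\qquad(1\le j\le H/2).\tag{19}$$

In particular, when $\varepsilon j\to x>0$,

$$\frac{1-\rho_j}\varepsilon\to\frac{2x}{Q(x)},\qquad R_j\to R(x):=\exp\Big(-\int_0^x\frac{2y}{Q(y)}\,dy\Big)=\frac{\mathrm{Ai}'(x)^2}{\mathrm{Ai}'(0)^2}.$$

To pass to the limit in (17) and (18), we need uniform bounds. From (15), $B_j\le p_j+\alpha_j$. This gives $B_j\le H^2/n$, so $\alpha_j\to0$ and $\rho_j\to1$ uniformly. It also gives

$$B_j/j\le\mu/n+B_{j+1}/(j+1).$$

Use (19) for $j\ge1/\varepsilon$ and this inequality for smaller $j$. We find that $B_j/j$ and $(1-\rho_j)/j$ are $O(\varepsilon^2)$ for $j<H/2$.

By (19) again, $1-\rho_j\ge\varepsilon/C$ for $1/\varepsilon\le j<H/2$. As $R_j$ is nonincreasing, $R_j\le Ce^{-\varepsilon j/C}$ for all $j\le H$. For $j\ge H/2$ this is smaller than every power of $\varepsilon$. So in all cases the $i$th terms of both sums in (17) are at most $C\varepsilon^2e^{-\varepsilon i/C}$.

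Dominated convergence now shows that, when $\varepsilon j\to x\ge0$, both $R_j\hat B_j/(\varepsilon j)$ and $\sigma^2R_j\nu_j/\varepsilon$ converge to

$$W(x)=\int_x^\infty\frac{2R(y)}{Q(y)}\,dy=\frac{\mathrm{Ai}(x)^2}{\mathrm{Ai}'(0)^2}.$$

Both are bounded by $Ce^{-\varepsilon j/C}$. Taking $j=1$ in this limit and using $B_1=O(\varepsilon^2)$, we get from (16) that $\mathbb EX\sim\varepsilon W(0)=\varepsilon/\kappa^2$.

We also get $\nu_1\to0$ and $\hat\alpha_j\to xW(x)/R(x)=x/Q(x)^2$. By (16), (18) and (4),

$$\mathbb EN\longrightarrow\int_0^\infty W(x)\Big(2-\frac x{Q(x)^2}\Big)dx=2-\frac1{\mathrm{Ai}'(0)^2}\int_0^\infty\frac{x\,\mathrm{Ai}(x)^4}{\mathrm{Ai}'(x)^2}\,dx.$$

Since $(\mathrm{Ai}^3/\mathrm{Ai}')'=3\mathrm{Ai}^2-x\mathrm{Ai}^4/\mathrm{Ai}'^2$, the last integral equals $3\mathrm{Ai}'(0)^2+\mathrm{Ai}(0)^3/\mathrm{Ai}'(0)$. The limit is therefore $2-(3-\kappa^{-3})=\kappa^{-3}-1$. $\square$

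Next we return to the original data, still on $\hat T$.

**Lemma 5.2.** *Let $\hat X$ and $\hat N$ be the penalty and the size of the minimum cut of $\hat T$ with the original data. Then $\mathbb E\hat X\sim\varepsilon/(\zeta\kappa^2)$ and $\mathbb E\hat N\to\kappa^{-3}-1$. The second moments of $\hat X/\varepsilon$ and $\hat N$ are $\tilde O(1)$.*

*Proof.* Multiply the original penalties by $\zeta$. They remain bounded, and their density near zero becomes $1+O(x)$.

The following bounds hold for both the original and the auxiliary instance. Given the tree and the lengths, nodes are violated independently, and $u$ is violated with probability at most $h(u)/n$. The least penalty $m_u$ on $P_u$ satisfies $\mathbb P(m_u>x)\le e^{-h(u)x/C}$, so $\mathbb Em_u^2\le C/h(u)^2$. The size of the minimum cut is at most the number $J$ of violated nodes. Its penalty is at most the sum of $m_u$ over these nodes. By (13),

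$$\mathbb EJ^2\le\frac Hn\,\mathbb E|\hat T|+\frac{H^2}{n^2}\,\mathbb E|\hat T|^2=\tilde O(1),$$

and the second moment of the penalty is at most

$$\frac Cn\sum_{h=1}^H\frac{\mathbb EL_h}h+\frac C{n^2}\,\mathbb E|\hat T|^2=\tilde O(\varepsilon^2).$$

We couple the two instances on the same tree. If $P_u$ has length $\ell_u$, the two probabilities that $u$ is violated differ by at most $(|\ell_u-\mu h(u)|+1)/n$. The mean of this quantity is $O(\sqrt H/n)$. Hence the violated sets can be made equal, except with probability $O(H^{5/2}/n)=\tilde O(n^{-1/6})$.

Put $\Delta=n^{-1/4}$. Independently for each arc, the two values of $\min\{w_v,\Delta\}$ can be made equal, except with probability $O(\Delta^2)$. At most $JH$ arcs lie on paths to violated nodes, so all of these agree except with probability $\tilde O(n^{-1/6})$. By Lemma 5.1, the auxiliary optimum is less than $\Delta$, except with probability $O(n^{-1/12})$.

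Outside these exceptional events, both minimum cuts have penalty less than $\Delta$, so they use only arcs whose penalties agree. By uniqueness they coincide. The Cauchy–Schwarz inequality now shows that the expected sizes, and the expected penalties divided by $\varepsilon$, differ by $\tilde O(n^{-1/24})$. Lemma 5.1 completes the proof. $\square$

**Lemma 5.3.** *With probability $1-O(e^{-(\log n)^2/C})$, the minimum cut of $\hat T$ with the original data separates the root from every node of depth $H$.*

*Proof.* Put $\ell=\lceil n^{1/3}\rceil$. In a copy of $T$ rooted at $v$, let $I$ count the nodes $u$ at most $\ell$ levels below $v$ for which the path from $v$ to $u$ is longer than $d_u$. Then

$$\mathbb EI\ge\sum_{h=1}^\ell\frac{\mu h-1}n\ge\frac1{C\ell}.$$

The number of nodes within $\ell$ levels has mean $\ell+1$ and second moment $O(\ell^3)$. Thus $\mathbb EI^2\le C(\ell^2/n+\ell^5/n^2)\le C/\ell$, and $\mathbb P(I>0)\ge(\mathbb EI)^2/\mathbb EI^2\ge1/(C\ell)$.

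Call $v$ *good* if, for some node $u$ counted by $I$, the penalties of $e_v$ and of all arcs from $v$ to $u$ exceed $1/\ell$. The penalties are independent of the other data, and $(1-C/\ell)^{\ell+1}$ is bounded away from zero. So $v$ is good with probability at least $1/(C\ell)$. A good node of depth at most $H-\ell$ has $X(v)>1/\ell$.

Except with probability $O(e^{-H/(C\ell)})$, both of the following occur:

- some arc $e_y$ among the first $H/4$ arcs of the spine has $w_y<1/\ell$;
- some spine node of depth between $H/4$ and $H/2$ has a good child $v$ off the spine.

In that case a spine arc is saturated, since otherwise the recursion would give $w_y\ge X(y)\ge X(v)>1/\ell$.

Given the tree and its data, the end of the spine is uniform at depth $H$. Hence the expected number of nodes of depth $H$ that the minimum cut does not separate is

$$\mathbb E\big[L_H;\ \text{no spine arc is saturated}\big].$$

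The Cauchy–Schwarz inequality and (13) finish the proof. $\square$

**Theorem 5.4.** *Suppose that the penalties have a density equal to $\zeta+O(x)$ near zero, where $\zeta>0$. For the problem (1) on $T_n$ without nonnegativity restrictions, the optimal value $X_n$ and the number $N_n$ of modified arcs satisfy*

$$\mathbb EX_n\sim\frac1{\zeta\kappa^2}\Big(\frac{\mu\sigma^2}{2n}\Big)^{1/3},\qquad\mathbb EN_n\longrightarrow\frac{\Gamma(1/3)^3}{3\,\Gamma(2/3)^3}-1=1.581\ldots$$

*Proof.* For a tree truncated at depth $H$, let $m$ be the number of nodes of depth less than $H$, and $l$ the number of depth $H$. On $T_n$, the event $m>n/2$ forces the width to exceed $n/(2H)$. By (F2), its probability is smaller than every power of $1/n$.

By (F1), the law of the truncation of $T_n$, restricted to $m\le n/2$, has the following density with respect to the law of $\hat T$:

$$\Lambda=\mathbf 1\{m\le n/2\}\,\frac n{n-m}\cdot\frac{\mathbb P(S_{n-m}=n-m-l)}{\mathbb P(S_n=n-1)}.$$

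Again by (F1), $\Lambda\le C$ and $|\Lambda-1|\le C(m/n+l^2/n+n^{-1/2})$. Hence (13) gives $\mathbb E(\Lambda-1)^2=\tilde O(n^{-1/3})$.

Every cut of $T_n$ contains a cut of its truncation. Conversely, a cut of the truncation that separates all nodes of depth $H$ is a cut of $T_n$. By Lemma 5.3 and $\Lambda\le C$, the two minimum cuts therefore coincide, except with probability smaller than every power of $1/n$. Their sizes and penalties are at most $n$. Consequently,

$$\mathbb EN_n=\mathbb E[\Lambda\hat N]+o(1),\qquad\mathbb EX_n=\mathbb E[\Lambda\hat X]+o(\varepsilon).$$

By the Cauchy–Schwarz inequality and the moment bounds of Lemma 5.2, we may replace $\Lambda$ by $1$ in both formulas. The theorem now follows from Lemma 5.2. $\square$

**Example 5.5.** *Table 1 evaluates the formulas of Theorems 3.4 and 5.4 for unit lengths. In the last two columns the penalties are uniform on $(0,1)$.*

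Table 1: Asymptotic values for three families of trees

| Trees | $\sigma^2$ | Centre $\kappa\delta^{-2}$ | $\tau^2$ | $\mathbb EX_n$ | $\mathbb EN_n$ |
|---|---|---|---|---|---|
| Binary, $\xi\sim\mathrm{Bin}(2,1/2)$ | $1/2$ | $1.837\,n^{2/3}$ | $1.100$ | $1.185\,n^{-1/3}$ | $1.581$ |
| Labelled | $1$ | $1.157\,n^{2/3}$ | $0.550$ | $1.493\,n^{-1/3}$ | $1.581$ |
| Plane | $2$ | $0.729\,n^{2/3}$ | $0.275$ | $1.882\,n^{-1/3}$ | $1.581$ |

**Remark 5.6.** *The law of the random trees is not specified in [15], so its tables cannot be used to test these constants. Moreover, its minimum cut experiments use lengths of order $n$, which Theorem 5.4 does not cover. For that scaling, boundedness is elementary. If the lengths are uniform on $\{1,\dots,n\}$, a node of depth $j$ is not violated with probability at most $\binom nj n^{-j}\le1/j!$. The tail of an arc in a minimum cut is never violated, and $T_n$ has on average $O(j)$ nodes of depth $j\ge1$ [2, Theorem 1.5]. Hence the expected number of modified arcs is at most $C\sum_{j\ge0}(j+1)/j!$.*

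## 6. CONCLUSION

We studied the reverse shortest path problem on conditioned Galton–Watson trees with uniform prescribed distances and bounded independent lengths and penalties. With nonnegativity restrictions, the optimum has order $n^{2/3}$. For unit data we found its leading constant and its Gaussian fluctuations. Without these restrictions, and under the density assumption of Section 5, the expected optimum has order $n^{-1/3}$ and the expected number of modified arcs tends to $\kappa^{-3}-1$. This limit does not depend on the offspring, length or penalty law.

Two questions remain open. The first is to evaluate $\gamma$ for unit lengths and penalties uniform on $(0,1)$, a case of the problem solved by minimum cost flows in [15]. The second is to find the limiting distribution of $N_n$, of which we have determined only the limiting mean.

## REFERENCES

[1] Abramowitz, M. and Stegun, I. A., *Handbook of Mathematical Functions*, National Bureau of Standards, Washington, 1964.

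[2] Addario-Berry, L., Devroye, L. and Janson, S., "Sub-Gaussian tail bounds for the width and height of conditioned Galton–Watson trees", *Annals of Probability*, 41 (2013) 1072–1087; arXiv:1011.4121.

[3] Aldous, D., "The continuum random tree III", *Annals of Probability*, 21 (1993) 248–289.

[4] Antal, T. and Krapivsky, P. L., "Flows on graphs with random capacities", *Physical Review E*, 74 (2006) 051110.

[5] Burton, D. and Toint, Ph. L., "On an instance of the inverse shortest paths problem", *Mathematical Programming*, 53 (1992) 45–61.

[6] Devroye, L., "A note on the probability of cutting a Galton–Watson tree", *Electronic Journal of Probability*, 16 (2011) 2001–2019.

[7] Hackl, B., Heuberger, C., Kropf, S. and Prodinger, H., "Fringe analysis of plane trees related to cutting and pruning", *Aequationes Mathematicae*, 92 (2018) 311–353.

[8] Hackl, B., Heuberger, C. and Wagner, S., "Reducing simply generated trees by iterative leaf cutting", *Proceedings of ANALCO*, SIAM, 2019; arXiv:1808.00363.

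[9] Janson, S., "Brownian excursion area, Wright's constants in graph enumeration, and other Brownian areas", *Probability Surveys*, 4 (2007) 80–145.

[10] Janson, S., "Asymptotic normality of fringe subtrees and additive functionals in conditioned Galton–Watson trees", *Random Structures and Algorithms*, 48 (2016) 57–101.

[11] Kesten, H., "Subdiffusive behavior of random walk on a random cluster", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 22 (1986) 425–487.

[12] Lyons, R., Pemantle, R. and Peres, Y., "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes", *Annals of Probability*, 23 (1995) 1125–1138.

[13] Petrov, V. V., *Sums of Independent Random Variables*, Springer, Berlin, 1975.

[14] Pitman, J., *Combinatorial Stochastic Processes*, Lecture Notes in Mathematics 1875, Springer, Berlin, 2006.

[15] Tayyebi, J. and Aman, M., "Efficient algorithms for the reverse shortest path problem on trees under the Hamming distance", *Yugoslav Journal of Operations Research*, 27 (1) (2017) 46–60.

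[16] Zhang, B., Guan, X., He, C. and Wang, S., "Algorithms for the shortest path improvement problems under unit Hamming distance", *Journal of Applied Mathematics*, (2013) Article ID 847317.

[17] Zhang, B., Guan, X., Pardalos, P. M. and He, C., "An algorithm for solving the shortest path improvement problem on rooted trees under unit Hamming distance", *Journal of Optimization Theory and Applications*, 178 (2018) 538–559.

[18] Zhang, B. W., Zhang, J. Z. and Qi, L. Q., "The shortest path improvement problems under Hamming distance", *Journal of Combinatorial Optimization*, 12 (4) (2006) 351–361.
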